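\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\concept}[1]{``\textit{#1}''}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\hB}{\hat{\mathcal{B}}}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{A short proof of robustness for reverse-engineered\\ invariant manifolds with asymptotic phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
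Kvalheim and Revzen construct a vector field that attracts to a given compact regular level set, with prescribed dynamics on that set and a prescribed phase map whose fibers are transverse to the level sets. We give a short, self-contained proof of their robustness theorem. For $\Cl^r$ data, $r\ge3$, and a normal contraction rate exceeding $r-1$ times the tangential rate, every $\Cl^1$-nearby $\Cl^{r-1}$ vector field has a nearby normally hyperbolic $\Cl^{r-1}$ attractor, with a $\Cl^{r-2}$ phase map on a positively invariant neighborhood. No invariant manifold theorem is quoted. The rate condition is weaker than the one used in the original proof, whose statement contains a misprinted constant.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A running animal or a legged robot has many degrees of freedom, yet its motion is often captured by a model with very few. \citet{FK} call the small model a \concept{template} and the detailed one an \concept{anchor}. Here the template will be a vector field $g$ on a compact manifold $\M$. The anchor will be a vector field $f$, with flow $\phi_t$, which extends $g$ to an open set $\B\subseteq\R^n$ and attracts $\B$ to $\M$. The template predicts the anchor best when each trajectory in $\B$ follows one particular trajectory in $\M$.

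\begin{Def}\label{def:phase}
A retraction $P:\B\to\M$ is an \concept{asymptotic phase} if $\|\phi_t(x)-\phi_t(P(x))\|\to0$ as $t\to\infty$ for all $x\in\B$. It is a \concept{unique asymptotic phase} if moreover
\[
\|\phi_t(x)-\phi_t(P(x))\|\,\big/\,\|\phi_t(x)-\phi_t(q)\|\to0\qquad\text{for all }q\in\M\setminus\{P(x)\}.
\]
\end{Def}

\citet{KR} showed how to design $f$ from $g$ and $P$ when $\M$ is the zero set of a suitable submersion $G$. Their main theorem (their Theorem 2) says that the design is robust when its stabilizing gain is large: the attractor and its phase map survive $\Cl^1$-small perturbations of $f$. Their proof passes through a complete connection and Wilson's theorems on basins of attraction. It derives a nonlinear decay estimate from Taylor expansions, converts this into bounds on the linearized flow and on Lyapunov-type numbers, and then invokes the persistence and stable foliation theorems of \citet{F71,F74,F77} and \citet{HPS}.

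We give a short proof of the whole statement, including the part delegated to those theorems. It holds under the assumptions of the original construction (\S\ref{sec:setup}), for $\Cl^r$ data with $r\ge3$, when the normal rate $\mu$ and the tangential rate $L$ satisfy $\mu>(r-1)L$. The original proof uses $r>3$ and $\mu>rL$. (Two slips in the printed statements are explained in Remarks \ref{rem:constant} and \ref{rem:basin}.) There are three steps.
\begin{enumerate}
\item The pair $(P,G)$ is a global coordinate system on $\B$. In it, stability, phase and normal hyperbolicity can be read off from the equations of motion.
\item One fixed point lemma, used twice, gives the perturbed manifold and a contracted invariant plane field.
\item The phase of a point is found by sliding it to the manifold along that plane field. This takes one ordinary differential equation. No stable leaves have to be constructed, and no integrability condition has to be checked.
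\end{enumerate}
The only outside facts we use are textbook ones: the inverse function theorem, the covering property of proper local diffeomorphisms, the nearest-point projection onto a submanifold, the $\Cl^1$-openness of the set of diffeomorphisms of a compact manifold, and the differentiable dependence of flows on their data.

The techniques have classical sources. The lemma is a form of Hadamard's graph transform, written with generating maps as in \citet{Chaperon}. Its treatment of higher derivatives is a variant of the fiber contraction argument behind the invariant section theorem of \citet{HPS}. Extending a stable plane field to a neighborhood of an attractor is also standard, see for example \citet{AM}, and the sliding in the third step comes from the usual proof of Ehresmann's fibration theorem. Among later treatments, \citet{BB} give a short geometric proof that normally hyperbolic manifolds persist. Their theorem does not address the phase map, and its higher regularity version assumes perturbations small in the higher norm. \citet{EKR} prove that the global stable foliation is a disk bundle, taking the local foliation as given. \citet{MacDonald} constructs manifolds and foliations in a much more general setting, using a graph transform for each. What we add is the reduction of the theorem of Kvalheim and Revzen to the three steps above.

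In \S\ref{sec:motivation} we prove the decomposition theorem that motivates the design. In \S\ref{sec:construction} we recall the design and analyze it in product coordinates. The robustness theorem is stated in \S\ref{sec:robust}, and \S\ref{sec:examples} has two examples that explain its wording. Appendix \ref{app:lemma} proves the lemma and Appendix \ref{app:proof} proves the theorem.

\section{Motivation: splitting a vector field along its phase fibers}\label{sec:motivation}

The phase map of a stable normally hyperbolic manifold is a retraction commuting with the flow. When it is $\Cl^r$, nothing more is needed for Theorem 1 of \citet{KR}, and an explicit projection replaces the partitions of unity and approximation used there. Throughout, $\Pi_x$ is the orthogonal projection of $\R^n$ onto $\ker\D P_x$.

\begin{Th}\label{th:split}
Let $r\ge2$, and let $\M$ be a compact, asymptotically stable, invariant $\Cl^r$ manifold of a $\Cl^r$ vector field $f$, with basin $\B\subseteq\R^n$. Let $P:\B\to\M$ be a $\Cl^r$ retraction commuting with the flow. Then $\ker\D P$ has a complementary $\Cl^{r-1}$ subbundle $\mathsf H$ equal to $\T\M$ over $\M$. The components $f_h\in\mathsf H$ and $f_v\in\ker\D P$ of $f$ are $\Cl^{r-1}$, with $\D P f_h=f\circ P$ and $f_h|_\M=f|_\M$.
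\end{Th}

\begin{proof}
The retraction $P$ is a submersion near $\M$, and hence everywhere because $P=\phi_{-t}\circ P\circ\phi_t$. So $Q_x:=\Pi_x(I-\D P_x)$ is $\Cl^{r-1}$ in $x$. It maps into $\ker\D P_x$ and is the identity there, so it is a projection onto that space. For $x\in\M$ it annihilates $\T_x\M$. Take $\mathsf H=\ker Q$ and $f_v=Qf$. Differentiating $P\circ\phi_t=\phi_t\circ P$ gives $\D Pf_h=\D Pf=f\circ P$.
\end{proof}

\section{Level set attractors in product coordinates}\label{sec:construction}

\subsection{Setup and assumptions}\label{sec:setup}

Fix an integer $r\ge3$. Let $\B\subseteq\R^n$ be open, and let $\M\subset\B$ be a compact connected $\Cl^r$ submanifold of dimension $k$, without boundary. Let $g$ be a $\Cl^{r-1}$ vector field on $\M$, with flow $\psi_t$. Following \citet[\S3.2]{KR}, we assume:
\begin{enumerate}
\item[(A1)] $\M=G^{-1}(0)$ for a $\Cl^r$ submersion $G:\B\to\R^{n-k}$.
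\item[(A2)] $P:\B\to\M$ is a $\Cl^r$ retraction.
\item[(A3)] $\R^n=\ker\D P_x\oplus\ker\D G_x$ for all $x\in\B$.
\item[(A4)] With $R:=\sup_\B\|G\|\in(0,\infty]$, we have $\|G\|<R$ on $\B$, and $\|G(x)\|\to R$ as $x\to\partial\B\cup\{\infty\}$.
\end{enumerate}
Choose a positive $\Cl^{r-1}$ gain $\alpha$ on $\B$ and put $V=\|G\|^2$. The designed vector field is $f=f_h+f_v$, where
\begin{equation}\label{eq:design}
\D P_xf_h(x)=g(P(x)),\qquad \D G_xf_h(x)=0,\qquad f_v(x)=-\alpha(x)\Pi_x\nabla V(x).
\end{equation}

\subsection{The product structure}

Let $U_\rho$ be the open ball of radius $\rho$ about $0$ in $\R^{n-k}$.

\begin{Lem}\label{lem:product}
The map $\Psi=(P,G):\B\to\M\times U_R$ is a $\Cl^r$ diffeomorphism.
\end{Lem}

\begin{proof}
It is a local diffeomorphism by (A3) and proper by (A4), so it is a covering of the connected manifold $\M\times U_R$. By (A1) and (A2), the only preimage of $(p,0)$ is $p$. Hence the covering has one sheet.
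\end{proof}

We write $x=(p,z)$ in these coordinates, and set $N_\rho=\M\times\bar U_\rho$ for $\rho<R$. On each compact tube $N_\rho$, the product metric is comparable to the Euclidean metric of $\B$.

\subsection{Properties of the designed vector field}

Put $A_x=\D G_x\Pi_x\D G_x^T=(\D G_x\Pi_x)(\D G_x\Pi_x)^T$. This matrix is positive definite, because $\D G_x\Pi_x$ is onto by (A3). Since $\nabla V=2\D G^TG$, equation \eqref{eq:design} says exactly that $f$ is the $\Cl^{r-1}$ vector field
\begin{equation}\label{eq:normal}
\dot p=g(p),\qquad \dot z=-2\alpha(p,z)A_{(p,z)}\,z.
\end{equation}
Define the normal and tangential rates by
\begin{equation}\label{eq:rates}
\mu:=2\min_{p\in\M}\alpha(p)\lambda_{\min}(A_p),\qquad
L:=\max\{|\langle v,\D g_pv\rangle| : p\in\M,\ v\in\T_p\M,\ \|v\|\le1\},
\end{equation}
where $\lambda_{\min}$ is the least eigenvalue. Increasing the gain makes $\mu$ as large as we like and does not change $L$.

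\begin{Def}\label{def:NH}
A compact attracting invariant manifold $\M$ is \concept{$s$-normally hyperbolic} if there are a continuous invariant splitting $\T\R^n|_\M=\T\M\oplus E$ and constants $C,\nu>0$, $\lambda\ge1$ with $\nu\lambda^s<1$, such that $\|\D\phi_t|_E\|\le C\nu^t$ and $\|\D\phi_{-t}|_{\T\M}\|\le C\lambda^t$ for $t\ge0$.
\end{Def}

These bounds imply the conditions on Lyapunov-type numbers that serve as the definition in \citet{KR}.

\begin{Prop}\label{prop:f}
The vector field $f$ is forward complete, $f|_\M=g$, and $P\circ\phi_t=\psi_t\circ P$. The manifold $\M$ is exponentially stable, with basin $\B$ and asymptotic phase $P$. It is $s$-normally hyperbolic if $\mu>sL$, and $P$ is a unique asymptotic phase if $\mu>L$.
\end{Prop}

\begin{proof}
On $N_\rho$, equation \eqref{eq:normal} gives
\begin{equation}\label{eq:inward}
\tfrac{d}{dt}\|z\|^2=-4\alpha\langle z,Az\rangle\le-2\mu_\rho\|z\|^2,\qquad \mu_\rho:=2\min_{N_\rho}\alpha\lambda_{\min}(A)>0.
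\end{equation}
So each $N_\rho$ is positively invariant and $z(t)\to0$ exponentially. Also $\phi_t(x)=(\psi_t(p),z(t))$ and $\phi_t(P(x))=(\psi_t(p),0)$. This proves the first two sentences.

Along $z=0$, the linearization of \eqref{eq:normal} decouples into $\dot v=\D g\,v$ and $\dot w=-2\alpha Aw$. Differentiating $\|v\|^2$ and $\|w\|^2$ gives, for $t\ge0$,
\begin{equation}\label{eq:linear}
e^{-Lt}\|v(0)\|\le\|v(t)\|\le e^{Lt}\|v(0)\|,\qquad \|w(t)\|\le e^{-\mu t}\|w(0)\|.
\end{equation}
This proves the claim about normal hyperbolicity. It also shows that $\psi_{-t}$ is $e^{Lt}$-Lipschitz for the intrinsic distance on $\M$, so distinct trajectories in $\M$ stay at least a constant times $e^{-Lt}$ apart. Since $\mu_\rho\to\mu$ as $\rho\to0$, we have $z(t)=O(e^{-\mu't})$ for every $\mu'<\mu$. So the phase is unique if $\mu>L$.
\end{proof}

\section{Robustness of the attractor and its phase}\label{sec:robust}

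The main theorem says that a perturbed system again has an attractor and a phase map, and that its phase map is again the projection of a product. The proof is in Appendix \ref{app:proof}.

\begin{Th}\label{th:main}
Assume \textnormal{(A1)--(A4)}, $r\ge3$ and $\mu>(r-1)L$. Given $\varepsilon>0$ and $0<\rho<R$, there is $\theta>0$ such that the following holds for every $\Cl^{r-1}$ vector field $\hat f$ on $\B$ with
\[
\sup_\B\|\hat f-f\|<\theta,\qquad \sup_\B\|\D\hat f-\D f\|<\theta.
\]
\begin{enumerate}
\item There is a $\Cl^{r-1}$ embedding $\iota:\M\to\B$, within $\varepsilon$ of the inclusion in $\Cl^1$, whose image $\hM$ is invariant, exponentially stable and $(r-1)$-normally hyperbolic for $\hat f$.
\item There is a positively invariant open set $\hB\subseteq\B$ that contains $\hM$ and lies in its basin. On it, $\hM$ has a unique asymptotic phase $\hat P:\hB\to\hM$, which is $\Cl^{r-2}$ and commutes with the flow.
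\item There is a $\Cl^{r-2}$ diffeomorphism $\Xi:\M\times U_\rho\to\hB$ with $\hat P(\Xi(q,y))=\iota(q)$. Thus $(\hB,\hat P,\hM)$ is a trivial $\Cl^{r-2}$ bundle with fiber $\R^{n-k}$. For each $q\in\M$, the parametrized fiber $\Xi(q,\cdot)$ of $\hat P$ is within $\varepsilon$ in $\Cl^1(U_\rho)$ of the parametrized fiber $\Psi^{-1}(q,\cdot)$ of $P$.
\end{enumerate}
\end{Th}

\begin{Rem}[The original hypothesis]\label{rem:constant}
\citet{KR} use positive constants such that, near $\M$ and with $d_x=\operatorname{dist}(x,\M)$,
\[
k_1d_x^2\le V\le k_2d_x^2,\qquad \langle\nabla V,\Pi\nabla V\rangle\ge k_3d_x^2,\qquad \alpha\ge k_4.
\]
They also use a bound $L'$ for the derivative of the vector field at points of $\M$, so that $L'\ge L$. The hypothesis used in their proof (their Lemma 10) is $k_3k_4/(2k_2)>rL'$. Since $\langle\nabla V,\Pi\nabla V\rangle=4\langle z,Az\rangle$, letting $z\to0$ along rays shows that $4\lambda_{\min}(A)\ge k_3/k_2$ on $\M$. Their hypothesis therefore gives $\mu\ge k_3k_4/(2k_2)>rL$, and Theorem \ref{th:main} contains their Theorem 2. In the printed inequality, $k_4>2rk_2L'/k_1$, the constant $k_1$ must be read as $k_3$. Without this correction the statement is false (\S\ref{sec:ex1}).
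\end{Rem}

\begin{Rem}[The whole basin]\label{rem:basin}
As in \citet[\S4]{KR}, the set $\hB$ is a positively invariant part of the basin. If $\hat\phi_t$ is the flow of $\hat f$, the formula $\hat P=\hat\phi_{-t}\circ\hat P\circ\hat\phi_t$, with $t$ large, extends $\hat P$ to a $\Cl^{r-2}$ submersion and unique asymptotic phase on the whole basin. The restatement in their Appendix G also asserts that the fibers are Euclidean and close to those of $P$ on the whole basin. That can fail (\S\ref{sec:ex2}).
\end{Rem}

\section{Examples}\label{sec:examples}

In both examples $\B=\{x\in\R^2:0<\|x\|^2<2\}$, $P(x)=x/\|x\|$ and $G(x)=\beta(\|x\|^2-1)$, where $\beta>0$ and the gain $\alpha$ are constants. Then $\M$ is the unit circle, with angle $\varphi$, and
\[
f_v(x)=-4\alpha\beta^2(\|x\|^2-1)x,\qquad \mu=8\alpha\beta^2.
\]

\subsection{A circle with two equilibria}\label{sec:ex1}

Let $g=\sin\varphi\,\partial_\varphi$, so that $L=1$, and take $\alpha=1/(16\beta^2)$. Neither $f$ nor the ratio $k_2/k_1$ depends on $\beta$, while $k_4=\alpha\to\infty$ as $\beta\to0$. So the printed inequality of Remark \ref{rem:constant} holds for small $\beta$. However, the equilibrium $\varphi=\pi$ has tangential eigenvalue $-1$ and normal eigenvalue $-1/2$, so $\M$ is not normally hyperbolic. By \eqref{eq:inward} there is no other invariant circle. The conclusion thus fails even for $\hat f=f$.

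\subsection{A translated limit cycle}\label{sec:ex2}

Let $g=\partial_\varphi$, so that $L=0$. Now $f$ is polynomial, and $\hat f(x)=f(x-e)$ is a $\Cl^1$-small perturbation on $\B$ for small $e\ne0$. Its phase fibers lie on rays from $e$. Near $e$ these rays take every direction, so they are not close to the fibers of $P$. The fiber on the ray from $e$ through the origin contains all points of that ray near the origin, but not the origin itself, which is outside $\B$. So this fiber is disconnected.

\section{Discussion}

The design data $(P,G)$ already form a normal form for the designed system. This is why the analysis of $f$ reduces to \eqref{eq:inward} and \eqref{eq:linear}, with rates that can be computed on $\M$ alone. A reader willing to quote the general theory of normal hyperbolicity, as the original proof does, can apply it directly to \eqref{eq:linear}.

The same coordinates make that theory unnecessary. The normal bundle is trivial and the unperturbed flow is a skew product, so the perturbed manifold and the perturbed stable planes are both graphs of small functions. The two fixed point problems need the same inequality, $\mu>(r-1)L$. The second involves the derivative of the flow, which accounts for the one derivative lost between $\hM$ and $\hat P$.

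\appendix

\section{An invariant graph lemma}\label{app:lemma}

Let $N$ be either $\M$ or a tube $N_\delta$. To take higher derivatives of a map on $N$, we first compose it, in the $\M$ variable, with the nearest-point projection onto $\M$. That projection is $\Cl^{r-1}$, and its derivative at points of $\M$ is orthogonal projection onto $\T\M$. With this convention, derivatives at points of $N$ are multilinear maps on a fixed Euclidean space, the usual chain rule holds, and the norms of first derivatives are unchanged. Subscripts $x,w$ denote partial derivatives, and norms of maps are supremum norms.

\begin{Lem}\label{lem:graph}
Let $1\le s\le r-1$ be an integer, and let $\lambda\ge1$ and $\kappa>0$ satisfy $\kappa\lambda^s<1$. There are $\eta,C_0>0$, depending only on $s,\lambda,\kappa$, with the following property. Let $K$ be a closed ball in a finite-dimensional normed space, and let $H:N\times K\to N$ and $F:N\times K\to K$ be $\Cl^s$ maps of $(x,w)$ with
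\[
\|H_x\|\le\lambda,\qquad \|F_w\|\le\kappa,\qquad \|H_w\|\,\|F_x\|\le\eta.
\]
Then there are $\Cl^s$ maps $u,v:N\to K$ such that
\begin{equation}\label{eq:fixed}
u(x)=F(x,v(x)),\qquad v(x)=u\big(H(x,v(x))\big),\qquad \|\D u\|\le C_0\|F_x\|.
\end{equation}
\end{Lem}

\begin{proof}
Pick $\Lambda>\lambda$ with $\kappa\Lambda^s<1$, and put $C_0=(1-\kappa\Lambda)^{-1}$. Take $\eta$ so small that
\[
\lambda+C_0\eta\Lambda\le\Lambda,\qquad \gamma:=\kappa\Lambda^s+C_0\eta<1.
\]
Put $\ell=C_0\|F_x\|$, so that $\ell\|H_w\|\le C_0\eta$. Starting from a constant map $v_0:N\to K$, define
\[
u_i(x)=F(x,v_i(x)),\qquad h_i(x)=H(x,v_i(x)),\qquad v_{i+1}=u_i\circ h_i.
\]
If $\|\D v_i\|\le\ell\Lambda$, then
\begin{equation}\label{eq:C1}
\|\D u_i\|\le\|F_x\|+\kappa\ell\Lambda=\ell,\qquad \|\D h_i\|\le\lambda+\|H_w\|\ell\Lambda\le\Lambda,
\end{equation}
and so $\|\D v_{i+1}\|\le\ell\Lambda$. These bounds therefore hold for all $i$. It suffices to show that $\D^jv_i$ converges uniformly for $0\le j\le s$, since then $u=\lim u_i$ and $v=\lim v_i$ satisfy \eqref{eq:fixed}.

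For $j=0$, the mean value inequality along segments of $K$ gives
\[
\|v_{i+2}-v_{i+1}\|\le\|u_{i+1}-u_i\|+\|u_i\circ h_{i+1}-u_i\circ h_i\|\le(\kappa+\ell\|H_w\|)\|v_{i+1}-v_i\|,
\]
and $\kappa+\ell\|H_w\|\le\gamma<1$.

Now let $1\le j\le s$, and assume uniform convergence in all lower orders. Write $x'=h_i(x)$, $X=\D^jv_i(x)$ and $X'=\D^jv_i(x')$. Let $\xi_i(x)$ list the points $x,x'$ and the derivatives of $v_i$ of orders $0,\dots,j-1$ at both. By the chain rule, $\D^jv_{i+1}(x)=\Gamma_j(\xi_i(x);X,X')$ for a continuous function $\Gamma_j$ independent of $i$, namely
\begin{align*}
\Gamma_1&=(F_x+F_wX')(H_x+H_wX),\\
\Gamma_j&=F_wX'(\D h_i,\dots,\D h_i)+\D u_i\,H_wX+(\text{a function of }\xi_i(x)),\qquad j\ge2.
\end{align*}
Here the derivatives of $F$ and $u_i$ are taken over $x'$, and those of $H$ and $h_i$ over $x$. For $j\ge2$, the factors $\D u_i$ and $\D h_i$ are functions of $\xi_i(x)$. By \eqref{eq:C1}, the map $\Gamma_j(\xi_i(x);\cdot,\cdot)$ is Lipschitz for the maximum norm, with constant $\kappa\Lambda^j+\ell\|H_w\|\le\gamma$. For $j=1$ we claim this only where $\|X\|,\|X'\|\le\ell\Lambda$, which is all we need.

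The sequence $\|\D^jv_i\|$ is bounded. We know this for $j=1$, and for $j\ge2$ we have $\|\D^jv_{i+1}\|\le\gamma\|\D^jv_i\|+\text{const}$. Hence
\[
\omega:=\limsup_{i,l\to\infty,\ \|x-y\|\to0}\|\D^jv_i(x)-\D^jv_l(y)\|
\]
is finite, where $x$ and $y$ range over all of $N$. In this limit $h_i(x)-h_l(y)\to0$ and $\xi_i(x)-\xi_l(y)\to0$, because the lower derivatives converge uniformly to uniformly continuous maps. Now compare the formulas for $\D^jv_{i+1}(x)$ and $\D^jv_{l+1}(y)$. The Lipschitz bound and the uniform continuity of $\Gamma_j$ on compact sets give $\omega\le\gamma\omega$. So $\omega=0$, and taking $x=y$ shows that $\D^jv_i$ is uniformly Cauchy.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:proof}

We work in the coordinates $(p,z)$. Fix $\rho'\in(\rho,R)$. Since $\mu>(r-1)L$, we can fix
\[
\lambda>e^L,\qquad \nu>e^{-\mu},\qquad\text{with}\quad \nu\lambda^{r-1}<1.
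\]
We will choose three small numbers, in this order: a radius $\delta<\min(\rho,\rho'-\rho)$, a slope $\sigma\le1$, and $\theta$. We write $o(1)$ for a quantity that can be made uniformly as small as we like by these choices. Constants $C$ do not depend on $t$.

By \eqref{eq:inward}, for small $\theta$ the field $\hat f$ points strictly into $N_\delta$ and $N_{\rho'}$ along their boundaries. For each fixed $t\ge0$, its flow $\hat\phi_t$ tends to $\phi_t$ in $\Cl^1(N_{\rho'})$ as $\theta\to0$. The time-one map $\Phi=(\Phi_1,\Phi_2):=\hat\phi_1$ is a $\Cl^{r-1}$ embedding of $N_\delta$ into its interior. By \eqref{eq:linear} and continuity, on $N_\delta$ we have
\begin{equation}\label{eq:blocks}
\D\Phi=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad \|a^{\pm1}\|\le e^L+o(1),\quad \|d\|\le e^{-\mu}+o(1),\quad b,c=o(1).
\end{equation}
The first component of $\phi_1(p,z)$ is $\psi_1(p)$. So even for fixed $\delta$, as $\theta\to0$ we have $b\to0$ and $\Phi_1(\cdot,z)\to\psi_1$ in $\Cl^1$, uniformly in $z$.

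\subsection{The invariant manifold}

Each map $\Phi_1(\cdot,z)$ is a diffeomorphism of $\M$, being $\Cl^1$-close to $\psi_1$. Let $H(\cdot,z)$ be its inverse and put $F(p,z)=\Phi_2(H(p,z),z)$. These maps are $\Cl^{r-1}$, and
\begin{equation}\label{eq:cross}
\Phi(H(p,z),z)=(p,F(p,z)).
\end{equation}
Their partial derivatives are
\[
H_p=a^{-1},\qquad H_z=-a^{-1}b,\qquad F_p=ca^{-1},\qquad F_z=d-ca^{-1}b.
\]
By \eqref{eq:blocks}, Lemma \ref{lem:graph} applies with $N=\M$, $K=\bar U_\delta$, $s=r-1$ and $\kappa=\nu$. It gives $\Cl^{r-1}$ maps $u,v$ with $\|u\|\le\delta$ and $\D u=o(1)$. Put $\iota(p)=(p,u(p))$ and $\hM=\iota(\M)$. Then $\iota$ is within $o(1)$ of the inclusion in $\Cl^1$.

By \eqref{eq:fixed} and \eqref{eq:cross}, the point $(H(p,v(p)),v(p))$ lies on $\hM$, and $\Phi$ maps it to $\iota(p)$. So $\hM\subseteq\Phi(\hM)$. Both are compact connected $k$-manifolds without boundary, so they are equal.

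Let $y=z-u(p)$. The function $y\circ\Phi$ vanishes on $\hM$, and its $z$-derivative $d-\D u\,b$ has norm at most $\nu$. Hence
\begin{equation}\label{eq:attract}
\|y(\Phi(x))\|\le\nu\|y(x)\|\qquad\text{for }x\in N_\delta.
\end{equation}
It follows that $\hM=\bigcap_{i\ge0}\Phi^i(N_\delta)=\bigcap_{t\ge0}\hat\phi_t(N_\delta)$. This is a nested intersection, so $\hM$ is invariant under the flow. By \eqref{eq:attract} it is exponentially stable and attracts $N_\delta$.

In the coordinate $p$, the derivative of $\Phi|_{\hM}$ is $a+b\,\D u$, whose inverse has norm at most $\lambda$. Therefore, for $t\ge0$ and $x_1,x_2\in\hM$,
\begin{equation}\label{eq:slow}
\|\D\hat\phi_{-t}|_{\T\hM}\|\le C\lambda^t,\qquad \|\hat\phi_t(x_1)-\hat\phi_t(x_2)\|\ge C^{-1}\lambda^{-t}\|x_1-x_2\|.
\end{equation}
The second bound follows from the first because intrinsic and Euclidean distances on $\hM$ are comparable.

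\subsection{The contracted plane field}

On $N_\delta$ we look for planes $E_x=\{(S(x)w,w):w\in\R^{n-k}\}$, where $S(p,z):\R^{n-k}\to\T_p\M$ is linear. They are invariant under $\D\Phi$ exactly when
\begin{equation}\label{eq:riccati}
aS(x)+b=S(\Phi(x))\,(cS(x)+d).
\end{equation}
Let $K$ be the ball of linear maps $W:\R^{n-k}\to\R^n$ with $\|W\|\le\sigma$. Write $\bar W$ for $W$ followed by orthogonal projection onto $\T_{\Phi_1(x)}\M$. Define new maps
\[
H(x,W)=\Phi(x),\qquad F(x,W)=(a-\bar Wc)^{-1}(\bar Wd-b).
\]
They are $\Cl^{r-2}$, with $H_W=0$ and, by \eqref{eq:blocks}, $\|H_x\|\le\lambda$. The derivative of $F$ in $W$ is
\[
Z\mapsto(a-\bar Wc)^{-1}\bar Z\,(d+cF),
\]
which has norm at most $e^{L-\mu}+o(1)\le\lambda\nu<1$. Consequently $\|F\|\le\lambda\nu\sigma+\lambda\|b\|\le\sigma$ once $\theta$ is small, and $F$ maps into $K$.

Lemma \ref{lem:graph} now applies with $N=N_\delta$, $s=r-2$ and $\kappa=\lambda\nu$. It gives a $\Cl^{r-2}$ map $S$ with $\|S\|\le\sigma$ and $S(x)=F(x,S(\Phi(x)))$. The range of $F((p,z),W)$ lies in $\T_p\M$, so the projection has no effect on $S(\Phi(x))$, and \eqref{eq:riccati} holds. On $E$, the map $\D\Phi$ acts by $w\mapsto(cS+d)w$, which has norm at most $\nu$. Hence
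\begin{equation}\label{eq:fast}
\|\D\hat\phi_t|_{E_x}\|\le C\nu^t\qquad\text{for }t\ge0.
\end{equation}

To reach the larger tube, choose an integer $T$, depending on $\delta$ but not on $\sigma$ or $\theta$, such that $\phi_T(N_{\rho'})$ lies in the interior of $N_\delta$. For small $\theta$ the same is true of $\hat\phi_T(N_{\rho'})$, so $N_{\rho'}$ lies in the basin of $\hM$. Extend $E$ to $N_{\rho'}$ by $E_x=(\D\hat\phi_T(x))^{-1}E_{\hat\phi_T(x)}$. The extension is $\Cl^{r-2}$ and still satisfies \eqref{eq:fast}. Since $\D\phi_T$ preserves $\ker\D P$, taking $\sigma$ and $\theta$ small puts $E$ within $o(1)$ of $\ker\D P$ throughout $N_{\rho'}$.

\subsection{The phase map}

Let $\hB=\{\|y\|<\rho\}\subset N_{\rho'}$. On its boundary, the derivative of $\|y\|^2$ along $\hat f$ is $-4\alpha\langle z,Az\rangle+o(1)<0$. So $\hB$ is positively invariant.

We now use the $\Cl^{r-1}$ coordinates $(p,y)$, which differ from $(p,z)$ by $o(1)$ in $\Cl^1$. In them $\hB=\M\times U_\rho$, $\hM=\M\times\{0\}$, and $E=\{(\Sigma(p,y)w,w)\}$ for a $\Cl^{r-2}$ map $\Sigma=o(1)$. For $q\in\M$ and $y\in U_\rho$, solve on the compact manifold $\M$ the equation
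\begin{equation}\label{eq:slide}
\frac{dp}{d\tau}=\Sigma(p,\tau y)\,y,\qquad p(0)=q,\qquad 0\le\tau\le1,
\end{equation}
and put $\Xi(q,y)=(p(1),y)$. This map is $\Cl^{r-2}$, and solving \eqref{eq:slide} backward gives a $\Cl^{r-2}$ inverse. Define the $\Cl^{r-2}$ submersion and retraction $\hat P:\hB\to\hM$ by $\hat P(\Xi(q,y))=(q,0)=\iota(q)$.

The path $\tau\mapsto(p(\tau),\tau y)$ is tangent to $E$ and joins $\hat P(x)$ to $x=\Xi(q,y)$. By \eqref{eq:fast}, its image under $\hat\phi_t$ has length at most $C\nu^t$. Thus
\begin{equation}\label{eq:track}
\|\hat\phi_t(x)-\hat\phi_t(\hat P(x))\|=O(\nu^t).
\end{equation}
Since $\nu\lambda<1$, it follows from \eqref{eq:slow} that every other trajectory in $\hM$ is eventually at least a constant times $\lambda^{-t}$ away from $\hat\phi_t(x)$. So $\hat P$ is a unique asymptotic phase, and $\hat P(x)$ is the only point of $\hM$ satisfying \eqref{eq:track}. This characterization shows that $\hat P$ commutes with the flow, which proves part 2.

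Together with \eqref{eq:fast}, it also shows that $\hat P$ is constant along every curve tangent to $E$. As $E$ is $\Cl^1$, each of its vectors is the velocity of such a curve. So $E\subseteq\ker\D\hat P$, and equality holds by dimension. In particular $E$ is invariant under the flow and complementary to $\T\hM$. Now \eqref{eq:slow} and \eqref{eq:fast} say that $\hM$ is $(r-1)$-normally hyperbolic, which completes part 1.

Finally, the fiber $y\mapsto\Xi(q,y)$ is tangent to $E$, so its derivative is $(\Sigma,I)$. It passes through $(q,0)$, and is therefore within $o(1)$ of $y\mapsto(q,y)$ in $\Cl^1(U_\rho)$. Returning to the coordinates $(p,z)$ changes it by $o(1)$ in $\Cl^1$. Since $\Psi^{-1}$ is $\Cl^1$ on the compact set $N_{\rho'}$, part 3 follows. \qed

\end{document}
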